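\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ori}{\phi^{ori}}
\newcommand{\alt}{\phi^{alt}}
\newcommand{\sym}[2]{\langle #1,\,#2\rangle}

\title{\LARGE \bf Convexification of Ride-Sharing with Mixed Autonomy:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Wei, Rodriguez, Pedarsani and Coogan that profit
maximization for a fleet of human-driven and autonomous vehicles is equivalent
to a certain convex problem. First, we show that the theorem is false as
stated, using a four-location example that can be checked by hand. Then we
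prove a corrected version from three elementary flow inequalities. The
equivalence holds on every network when autonomous vehicles are cheap enough,
and at every cost on the star-to-complete networks to which those authors apply
it. When an autonomous vehicle costs more per period than a driver, we give a
necessary and sufficient condition for the equivalence, as well as a convex
problem that is always exact. Finally, we show that our cost threshold cannot
be improved and that, in general, neither optimal profit bounds the other.
\end{abstract}

\section{Introduction}

A ride-sharing platform with unbalanced demand accumulates vehicles where few
riders need them, and its profit depends on where these idle vehicles go next.
If the fleet contains both human drivers and autonomous vehicles (AVs), and
drivers are matched to riders first, then maximizing this profit is a nonconvex
problem.

Bimpikis, Candogan and Saban \cite{BCS} introduced a network model of pricing
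with drivers only. Wei, Rodriguez, Pedarsani and Coogan \cite{WRPC} added AVs.
Their main theorem \cite[Theorem 1]{WRPC} asserts that the resulting nonconvex
problem is equivalent to an alternative convex one, for all networks and all
costs. The argument has six cases and uses aggregation of locations and KKT
conditions. The assertion reappears with a revised argument in the extended
version \cite[Theorem 1]{WPC}. A different mixed-fleet model, also nonconvex,
is studied in \cite{GWDC}. We know of no other proof of the theorem and of no
earlier correction.

In this paper, we show that the theorem has no proof at its stated strength,
simple or otherwise, because it is false. Our counterexample applies to both
\cite{WRPC} and \cite{WPC}. We therefore prove a corrected theorem, which
includes the largest range of AV costs for which the assertion holds on all
networks, and the family of networks used in the applications in \cite{WRPC}.
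The idea is that, once the relocation variables are eliminated, both problems
are described by the same three inequalities. The proof uses no optimality
conditions and relies on no earlier result.

Section \ref{sec:model} recalls the model, and Section \ref{sec:problems}
states and reduces the two problems. Section \ref{sec:main} contains the
counterexample and the corrected theorem. Section \ref{sec:sharp} shows that
the cost threshold is sharp, Section \ref{sec:num} works out two examples
exactly, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}
\label{sec:model}

\subsection{Model Definition}

We use the model of \cite{WRPC}. It has $n$ locations and the following data:
\begin{itemize}
\item $\theta_i$, the mass of potential riders per period at $i$;
\item $\mathbf A=[\alpha_{ij}]$, a row-stochastic matrix with zero diagonal,
where $\alpha_{ij}$ is the share of riders at $i$ bound for $j$;
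\item $F$, the continuous distribution function of the willingness to pay, with
support $[0,\bar p]$;
\item $\beta\in(0,1)$, the probability that a driver stays for another period;
\item $\omega>0$ and $s>0$, the platform's costs per entering driver and per
AV, and their ratio $k=s/\omega$.
\end{itemize}

\begin{assum}
\label{as:1}
All $\theta_i$ are positive, and the directed graph of $\mathbf A$ is strongly
connected.
\end{assum}

The variables at location $i$ are the price $p_i$, the demand
$d_i=\theta_i(1-F(p_i))$, and the masses $x_i$ of drivers, $\delta_i$ of
entering drivers and $z_i$ of AVs. The matrices $y=[y_{ij}]$ and $r=[r_{ij}]$
record the idle drivers and idle AVs sent from $i$ to $j$.

\subsection{Notation}

Inequalities, maxima, minima and positive parts $(\cdot)^+$ are taken
entrywise. We set
\[
B=\mathbf A^T,\qquad c=(1-\beta)\omega .
\]
The matrix $B$ is nonnegative and preserves the sum of the entries of a vector.
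Since $F$ is strictly increasing on $[0,\bar p]$, the attainable demands are
$0\le d\le\theta$, and the revenue $\sum_ip_id_i$ is the continuous function
\[
R(d)=\sum_{i=1}^n d_i\,F^{-1}(1-d_i/\theta_i).
\]
We assume that $R$ is concave only where we say so. All our counterexamples
satisfy Assumption \ref{as:1} and have uniform $F$, so that the revenue is
concave both in $d$ and in $p\in[0,\bar p]^n$.

\section{Profit-Maximization Problems}
\label{sec:problems}

Both problems maximize $R(d)-\omega\one^T\delta-s\one^Tz$ over nonnegative
variables. The \emph{original} problem \cite[(7)]{WRPC} has the constraints
\begin{equation}
\label{eq:O}\tag{O}
\begin{aligned}
x&=\beta\left[B\min\{x,d\}+y^T\one\right]+\delta,\\
y\one&=(x-d)^+,\\
z&=B(d-x)^++r^T\one,\\
r\one&=z-(d-x)^+ .
\end{aligned}
\end{equation}
The \emph{alternative} problem \cite[(10)]{WRPC} has the constraints
\begin{equation}
\label{eq:A}\tag{A}
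\begin{aligned}
x&=\beta Bx+\delta,\\
z&=B(d-x)+r^T\one,\\
r\one&=z-(d-x).
\end{aligned}
\end{equation}
These are also problems (13) and (18) of \cite{WPC}. We write $\ori$ and $\alt$
for their optimal profits. The next lemma eliminates $\delta$, $y$ and $r$ from
both.

\begin{lemma}
\label{lem:red}
Let $0\le d\le\theta$ and $x,z\ge0$. Put $h=\min\{x,d\}$ for \eqref{eq:O} and
$h=x$ for \eqref{eq:A}. The triple $(d,x,z)$ extends to a feasible solution if
and only if
\begin{equation}
\label{eq:three}
x\ge\beta Bh,\qquad z\ge d-h,\qquad z\ge B(d-h).
\end{equation}
Every such extension has profit $R(d)-C(x,z)$, where the \emph{cost} is
$C(x,z)=c\one^Tx+s\one^Tz$.
\end{lemma}

\begin{proof}
In \eqref{eq:O} we have $(d-x)^+=d-h$ and $(x-d)^+=x-h$. So in both problems
\eqref{eq:three} follows from $\delta,y,r\ge0$. Summing the equations for $x$
gives $\one^T\delta=(1-\beta)\one^Tx$, as observed in \cite{WRPC}, and hence
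the formula for the profit.

For the converse we use a standard fact. If $u,v\ge0$ have the same sum, then
the matrix $uv^T/\one^Tv$, read as $0$ if $v=0$, has row sums $u$ and column
sums $v$. Taking $u=z-(d-h)$ and $v=z-B(d-h)$ gives $r$. Next let
$w=x-\beta Bh\ge0$. In \eqref{eq:A}, take $\delta=w$. In \eqref{eq:O}, we have
$0\le\one^T(x-h)\le\one^Tw$, so $\one^T(x-h)=\lambda\one^Tw$ for some
$\lambda\in[0,1]$. Take $y$ with row sums $x-h$ and column sums $\lambda w$,
and take $\delta=(1-\beta\lambda)w$.
\end{proof}

We call such triples \emph{feasible}. They form a closed set on which $d$ is
bounded, and $c,s>0$, so both optimal profits are attained.

\section{Exactness of the Alternative Problem}
\label{sec:main}

Theorem 1 of \cite{WRPC} makes four assertions about optimal solutions of
\eqref{eq:O} and \eqref{eq:A}, for all $\beta$, $k$ and $\mathbf A$.
\begin{itemize}
\item (C1) $\ori=\alt$.
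\item (C2) The two solutions have the same $p$, $\delta$, $x$ and $z$.
\item (C3) If $x\ge d$ in the solution of \eqref{eq:O}, then $z=0$, and using
its $y$ as $r$ gives an optimal solution of \eqref{eq:A}.
\item (C4) If $x\ge d$ in the solution of \eqref{eq:A}, then $z=0$, and using
its $r$ as $y$ gives an optimal solution of \eqref{eq:O}.
\end{itemize}
We first refute (C1), directly from the constraints. Section \ref{sec:num}
shows that the same example refutes (C2)--(C4).

\begin{prop}
\label{prop:counter}
Let $\theta=\one$, $F(p)=p$ on $[0,1]$, $\beta=0.9$, $\omega=1$, $s=0.2$ and
\[
\mathbf A=\begin{bmatrix}
0&1&0&0\\ 0&0&\frac12&\frac12\\ 1&0&0&0\\ 1&0&0&0
\end{bmatrix}.
\]
Then $\alt\le0.7657205<0.78055\le\ori$.
\end{prop}

\begin{proof}
In \eqref{eq:O}, take $z=0$, $r=0$, $y_{13}=y_{14}=0.1145$, all other
$y_{ij}=0$, and
\begin{align*}
d&=(0.5,\ 0.45,\ 0.405,\ 0.405),\\
x&=(0.729,\ 0.45,\ 0.405,\ 0.405),\\
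\delta&=(0,\ 0,\ 0.09945,\ 0.09945).
\end{align*}
This is feasible, with profit $0.97945-0.1989=0.78055$.

For any feasible solution of \eqref{eq:A}, put $X=x_3+x_4$ and $D=d_3+d_4$.
Then $x_1\ge0.9X$ and $x_2\ge0.9x_1\ge0.81X$, so
$\one^T\delta=0.1\,\one^Tx\ge0.271X$. Also $z_1\ge D-X$ and $z_3+z_4\ge D-X$.
The cost is therefore at least
\[
0.271X+0.4(D-X)^+\ge0.271D .
\]
Hence the profit is at most
\[
\sum_{i=1}^2d_i(1-d_i)+\sum_{i=3}^4d_i(0.729-d_i)\le\frac{1+0.729^2}{2},
\]
which equals $0.7657205$.
\end{proof}

The reason is that setting $z=0$ in \eqref{eq:A} leaves the constraint
$r^T\one=B(x-d)$. Idle drivers must then travel as riders do, whereas in
\eqref{eq:O} they may go anywhere. In the example, \eqref{eq:A} sends the
surplus at location 1 to location 2, where it is not needed. This constraint is
overlooked in Case 2 of the argument for $\ori\le\alt$ in \cite{WRPC,WPC}.

To state what is true, we single out triples that suit both problems.

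\begin{definition}
A triple with $0\le d\le\theta$ and $x,z\ge0$ is \emph{compatible} if
\[
x\ge\beta Bx,\qquad z\ge(d-x)^+,\qquad z\ge B(d-x)^+ .
\]
Such a triple satisfies \eqref{eq:three} for both choices of $h$. The two
problems \emph{agree} if some compatible triple is optimal for both.
\end{definition}

\begin{lemma}
\label{lem:agree}
If the problems agree, then they have a pair of optimal solutions satisfying
(C1)--(C4).
\end{lemma}

\begin{proof}
Let $(d,x,z)$ be compatible and optimal for both. Put $\delta=x-\beta Bx$ and
$e=(x-d)^+$. Borrowing a substitution from \cite{WRPC}, put
$y_{ij}=\alpha_{ij}e_i$, so that $y\one=e$ and $y^T\one=Be$. Since
$\min\{x,d\}+e=x$, the equation for $x$ holds in both problems. Let $r^{ori}$
be the matrix that Lemma \ref{lem:red} provides for \eqref{eq:O}. Since
$d-x=(d-x)^+-e$, the matrix $r^{alt}=r^{ori}+y$ satisfies \eqref{eq:A}. This
gives (C1) and (C2). If $x\ge d$, then $(d,x,0)$ is also compatible, so
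optimality forces $z=0$. Then $r^{ori}=0$ and $r^{alt}=y$, which gives (C3) and
(C4).
\end{proof}

One cannot ask for (C2) to hold for every pair, because optimal solutions need
not be unique. For instance, if $\theta=\one=B\one$ and $s=c<\bar p$, then a
fleet of drivers and a fleet of AVs are both optimal.

\begin{definition}
Following \cite{BCS,WRPC}, a network is \emph{star-to-complete} if $n\ge3$,
$\theta=\one$ and, for some $b\in[\frac1{n-1},1]$ and all distinct $i,j\ge2$,
\[
\alpha_{1i}=\frac1{n-1},\qquad \alpha_{i1}=b,\qquad
\alpha_{ij}=\frac{1-b}{n-2}.
\]
\end{definition}

\begin{thm}
\label{thm:main}
Let $\hat x(d)=\max\{d,\beta Bd\}$.
\begin{enumerate}
\item If $k\le\frac{1-\beta}{2-\beta}$, the problems agree on every network. If
the inequality is strict, they have exactly the same optimal solutions, with
$x=0$ and $y=0$.
\item If $k\ge1-\beta$, then on every network
\begin{equation}
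\label{eq:human}
\alt\le\ori=\max_{0\le d\le\theta}\left[R(d)-c\one^T\hat x(d)\right].
\end{equation}
The problems agree if some maximizer $d$ satisfies
$\hat x(d)\ge\beta B\hat x(d)$. If none does and $k>1-\beta$, then $\alt<\ori$.
\item On a star-to-complete network with concave $R$, the problems agree for
all $\beta$, $\omega$ and $s$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(d,x,z)$ be any triple that is feasible for one of the problems. To prove
agreement, it suffices to find a compatible triple with at least the same
profit. From \eqref{eq:three}, $0\le h\le x$ and $z\ge0$ we get $d\le x+z$ and
$\beta Bd\le\beta Bh+\beta z\le x+z$. That is,
\begin{equation}
\label{eq:total}
x+z\ge\hat x(d).
\end{equation}

\emph{Part 1.} By \eqref{eq:three}, $Bd\le z+Bh\le z+x+(1-\beta)Bh$. The right
side is also at least $d$. Summing, and using $\one^TBh\le\one^Tx$, we obtain
\[
\one^T\max\{d,Bd\}\le\one^Tz+(2-\beta)\one^Tx .
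\]
The hypothesis says that $(2-\beta)s\le c$. So the compatible triple
$(d,0,\max\{d,Bd\})$ costs at most $C(x,z)$. If $(2-\beta)s<c$, it costs
strictly less unless $x=0$. For $x=0$ we have $y=0$, and \eqref{eq:O} and
\eqref{eq:A} coincide.

\emph{Part 2.} Now $s\ge c$, and \eqref{eq:total} gives
\[
C(x,z)=c\one^T(x+z)+(s-c)\one^Tz\ge c\one^T\hat x(d).
\]
The triple $(d,\hat x(d),0)$ attains this bound, and for $s>c$ it is the only
triple with demand $d$ that can. By Lemma \ref{lem:red} it is feasible for
\eqref{eq:O}, which proves \eqref{eq:human}. It is compatible if
$\hat x(d)\ge\beta B\hat x(d)$, and infeasible for \eqref{eq:A} otherwise. This
proves the other two statements.

\emph{Part 3.} Write $\sym{v}{V}$ for the vector whose first entry is $v$ and
whose other entries all equal $V/(n-1)$. Then
\[
B\sym{v}{V}=\sym{bV}{v+(1-b)V}.
\]
Put $D=\sum_{i\ge2}d_i$ and $H=\sum_{i\ge2}h_i$, so that $(Bd)_1=bD$ and
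$(Bh)_1=bH$. Let $\bar d=\sym{d_1}{D}$ and $T=d_1+D$. Since $R$ is concave and
symmetric, $R(d)\le R(\bar d)\le R(\frac Tn\one)$.

\underline{Case 1:} $d_1\ge bD$. Let $d'=\sym{bT}{T}/(1+b)$. Because
$T/n\le d'_1\le d_1$, this vector lies on the segment from $\frac Tn\one$ to
$\bar d$, and so $R(d')\ge R(d)$. Because $Bd'=d'$, both $(d',d',0)$ and
$(d',0,d')$ are compatible. The cheaper one costs $\min\{c,s\}T$, which is at
most $C(x,z)$ since $x+z\ge d$.

\underline{Case 2:} $d_1<bD$ and $s\ge c$. Let
$x'=\sym{\max\{d_1,\beta bD\}}{D}\ge\bar d$. Since $x'_1\le bD$, we have
$\beta Bx'\le\sym{\beta bD}{\beta D}\le x'$. So $(\bar d,x',0)$ is compatible,
and by \eqref{eq:total} it costs at most $c\one^T(x+z)\le C(x,z)$.

\underline{Case 3:} $d_1<bD$ and $s<c$. The function $\ell(t)=\beta bt+b(D-t)$
is decreasing, and $\ell(t_0)=d_1$ for some $t_0>0$. Let $t=\min\{H,D,t_0\}$
and
\[
x'=\sym{\beta bt}{t},\qquad z'=\sym{b(D-t)}{D-t}.
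\]
Then $x'+z'=\sym{\ell(t)}{D}\ge\bar d$, so $z'\ge(\bar d-x')^+$. Moreover,
$Bz'=z'$ and $\beta Bx'\le\sym{\beta bt}{\beta t}\le x'$. Hence
$(\bar d,x',z')$ is compatible.

Now $x_1+z_1$ is at least $\ell(H)$ by \eqref{eq:three}, and at least $\ell(D)$
and $\ell(t_0)$ by \eqref{eq:total}. Thus
$\one^T(x+z)\ge\ell(t)+D=\one^T(x'+z')$. Also
$\one^Tx\ge\beta bH+H\ge\one^Tx'$. Since
$C(x,z)=(c-s)\one^Tx+s\one^T(x+z)$, we conclude that $C(x',z')\le C(x,z)$.
\end{proof}

For concave $R$, the maximization in \eqref{eq:human} is a convex problem. It
is thus a valid replacement for \eqref{eq:A} whenever $k\ge1-\beta$. The proof
also recovers the threshold of \cite[Proposition 1]{WRPC}, which was derived
there for star-to-complete networks by way of (C1).

\begin{cor}
On any network, if $\ori$ exceeds the best profit attainable in \eqref{eq:O}
with $z=0$, then $k<1-\beta$.
\end{cor}

\begin{proof}
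If $k\ge1-\beta$, the proof of Part 2 gives an optimal triple of the form
$(d,\hat x(d),0)$.
\end{proof}

\section{Can the Threshold Be Improved?}
\label{sec:sharp}

We now show that (C1) holds on all networks only in the range covered by Part 1
of Theorem \ref{thm:main}. A lemma, based on the usual weak duality argument,
turns a gap in costs into a gap in profits. Note that \eqref{eq:three} involves
neither $\theta$ nor $F$.

\begin{lemma}
\label{lem:gap}
Fix $\mathbf A$, $\beta$, $\omega$, $s$ and a vector $\mu\ge0$. Suppose that,
for one of the two problems, every nonnegative solution of \eqref{eq:three} has
$C(x,z)\ge\mu^Td$. Suppose that, for the other, \eqref{eq:three} has a
nonnegative solution with demand $d^\circ>0$ and cost below $\mu^Td^\circ$. Let
$F$ be uniform on $[0,\bar p]$ with $\bar p>\max_i\mu_i$, and let
$\theta_i=2\bar p\,d_i^\circ/(\bar p-\mu_i)$. Then the first problem has the
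strictly smaller optimal profit.
\end{lemma}

\begin{proof}
We have $d^\circ\le\theta$, and
\[
R(d)-\mu^Td=\sum_{i=1}^n\left[(\bar p-\mu_i)d_i-\bar p\,d_i^2/\theta_i\right]
\]
is maximized at $d^\circ$. So the first problem earns at most
$R(d^\circ)-\mu^Td^\circ$, and the second earns more.
\end{proof}

\begin{prop}
\label{prop:sharp}
For all $\beta$, $\omega$ and $k>\frac{1-\beta}{2-\beta}$, there are a directed
cycle, masses $\theta>0$ and a uniform $F$ such that $\alt<\ori$.
\end{prop}

\begin{proof}
Let $\sigma=\min\{s,c\}$ and $S_j=1+\beta+\dots+\beta^{j-1}$. Since
$(2-\beta)\sigma>c$ and $S_j\to1/(1-\beta)$, we can fix $n\ge4$ with
$\sigma(1+S_{n-2})\ge cS_n$. On the cycle $1\to2\to\dots\to n\to1$, let
\begin{gather*}
\mu_1=cS_n-\sigma(S_{n-2}-1)\in[0,2\sigma],\\
\mu_2=\dots=\mu_{n-2}=\sigma,\qquad\mu_{n-1}=\mu_n=0,
\end{gather*}
so that $\sum_i\mu_i\beta^{i-1}=cS_n$.

For \eqref{eq:A}, the inequalities \eqref{eq:three} give $z_1\ge d_1-x_1$,
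$z_{i+1}\ge d_i-x_i$ and $x_i\ge\beta^{i-1}x_1$. The first two, with $z\ge0$,
imply $s\one^Tz\ge\mu^T(d-x)$. As $\mu_i\le c$ for $i\ge2$, the third then
yields
\begin{align*}
C(x,z)-\mu^Td&\ge\sum_{i=1}^n(c-\mu_i)x_i\\
&\ge x_1\sum_{i=1}^n(c-\mu_i)\beta^{i-1}=0 .
\end{align*}

For \eqref{eq:O}, let $d^\circ=(1,\beta,\dots,\beta^{n-3},\beta^n,\beta^n)$, so
that $\hat x(d^\circ)=(1,\beta,\dots,\beta^{n-2},\beta^n)$. The triple
$(d^\circ,\hat x(d^\circ),0)$ satisfies \eqref{eq:three} and costs
$c(S_{n-1}+\beta^n)<cS_n=\mu^Td^\circ$. Now apply Lemma \ref{lem:gap}.
\end{proof}

\section{Numerical Study}
\label{sec:num}

All numbers in this section are exact. We first return to Proposition
\ref{prop:counter}. There $\one^T\hat x(d)\ge d_2+1.9(d_3+d_4)$, so
\eqref{eq:human} gives
\[
\ori\le0.5^2+0.45^2+2(0.405)^2=0.78055 .
\]
The solution of \eqref{eq:O} exhibited there is therefore optimal. The bound on
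$\alt$ is attained by the feasible triple with $z=0$ and
\begin{align*}
d&=(0.5,\ 0.5,\ 0.3645,\ 0.3645),\\
x&=(0.6561,\ 0.59049,\ 0.3645,\ 0.3645).
\end{align*}
Both optimal solutions have $x\ge d$. The profit depends only on $p$, $\delta$
and $z$, so each of (C2), (C3) and (C4) would imply $\ori=\alt$. Thus all four
assertions fail in this example.

The alternative problem can also overstate the profit. Let $n=4$, with
\[
\alpha_{12}=\alpha_{23}=\alpha_{34}=1,\qquad\alpha_{41}=\alpha_{43}=\tfrac12 ,
\]
and let $\beta=\frac13$, $\omega=\frac92$ and $s=2$, so that $c=3$. For
\eqref{eq:O}, put $a=d-h\ge0$. Then \eqref{eq:three} gives
\[
x\ge(h_1,\tfrac13h_1,\tfrac16h_4,h_4),\qquad z\ge(a_1,a_1,\tfrac12a_4,a_4).
\]
Hence $C(x,z)\ge\mu^Td$ with $\mu=(4,0,0,3)$. For \eqref{eq:A}, take
\begin{gather*}
d^\circ=(23,1,1,11),\qquad x=(18,6,3,1),\\
z=(5,5,0,10).
\end{gather*}
Here $\beta Bx=(\frac16,6,\frac{13}6,1)$, $d^\circ-x=(5,-5,-2,10)$ and
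$B(d^\circ-x)=(5,5,0,-2)$, so \eqref{eq:three} holds. The cost is $124$, while
$\mu^Td^\circ=125$. Lemma \ref{lem:gap} with $\bar p=5$ gives
$\theta=(230,2,2,55)$, $R(d^\circ)=152.5$ and
\[
\ori\le27.5<28.5\le\alt .
\]
So the inequality $\ori\ge\alt$ also fails in general. The corresponding gap in
\cite{WRPC} is in the last case of the argument, where the proposed entries
$r^{alt}_{ij}-\alpha_{ij}(x_i-d_i)^+$ need not be nonnegative.

\section{Conclusions}
\label{sec:concl}

The equivalence asserted in \cite[Theorem 1]{WRPC} is false in general, and the
error in the optimal profit can have either sign. The three inequalities
\eqref{eq:three} give a short proof of a corrected statement. The equivalence
holds on all networks exactly when $k\le(1-\beta)/(2-\beta)$. It holds for all
$k$ on star-to-complete networks with concave revenue, which justifies the use
of the alternative problem in the case study of \cite{WRPC}. For $k\ge1-\beta$,
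the true optimal profit is given by \eqref{eq:human}.

For $(1-\beta)/(2-\beta)<k<1-\beta$, we have not characterized the networks on
which the two problems agree. We also do not know whether some other convex
problem is exact throughout that range.

\end{document}
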